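# Optimal Online Gradient Boosting over the Linear Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beygelzimer, Hazan, Kale and Luo (2015) gave an online boosting algorithm that competes with the linear span of a base class. Their main open question was whether it is optimal in any sense. We show that it is not, and we give an algorithm that is. Suppose that a booster runs $N$ copies of a possibly randomized base learner with regret $R\ge\sqrt T$ over $T$ rounds. For the square loss, the minimax regret against combinations of $\ell_1$ norm $B\ge1$ is of order $\min\{T,\,B^2T/N+BR\}$. An online form of re-scaled boosting with truncation, called OReBooT, attains it for all $B$ at once. The earlier algorithm loses a factor of order $\log(N/B^2)$ even when tuned for $B$, and every fixed tuning loses a factor of order $N^{1/3}$ for some $B$. For Lipschitz losses, smooth or not, we characterize up to an absolute constant every achievable dependence of the regret on $B$.

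**Keywords:** Online learning, boosting, re-scaling, truncation, minimax regret

## 1 Introduction

In online regression, a learner receives inputs one at a time, predicts, and pays a convex loss. Online boosting builds such a learner from $N$ copies of a base learner that has regret $R$ for linear losses against a class $S$. Guarantees are available for classification (Beygelzimer et al., 2015b; Brukhim et al., 2020), regression (Beygelzimer et al., 2015a) and online convex optimization (Hazan and Singh, 2021).

For regression, Beygelzimer et al. (2015a) proposed two algorithms. The first competes with the convex hull of $S$. Its regret is $O(T/N+R)$, and they proved that the term $T/N$ is necessary. The second, which we call OGB, competes with the whole span of $S$, as batch gradient boosting does. For the square loss and a step size $\eta$, its regret against a combination of $\ell_1$ norm $B\ge1$ is
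$$
O\big(Te^{-\eta N/B}+\eta BT+B(R+\sqrt T)\big). \tag{1}
$$
They left open whether OGB is optimal in any sense.

If $B$ is known, one can run the convex-hull algorithm on $BS$. The difficulty of the span is that a single run must serve every $B$. Running one ensemble for each dyadic radius spends a logarithmic factor in the number of copies. More recently, Noarov and Roth (2026) obtained a span guarantee for the Brier loss from a single base learner. Guarantees of this kind are possible when the regret bound of the base learner survives feedback that depends on its current output, as it does for deterministic learners. Our lower bounds show that they are impossible for general randomized learners. These include Hedge when it samples an expert, which is the learner behind the convex-hull lower bound.

Our starting point is the batch algorithm KReBooT of Wang, Guo and Lin (2020), which couples *re-scaling* with the *truncation* of Zhang and Yu (2005). It shrinks the current estimator by a prescribed factor $1-\alpha_k$ and searches for a step of length at most $\alpha_kl_k$. The schedule $\alpha_k$ then sets the speed of convergence, while the step carries the unknown scale of the comparator. OGB makes the opposite choice: it fixes the step and learns the shrinkage.

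In this paper we carry the first choice over to the online setting and prove three results.

1. For Lipschitz losses, OReBooT matches every other booster up to a factor $36$, simultaneously for all $B$. For smooth losses and $B=o(\sqrt N)$, the coefficient of $B^2T/N$ in its symmetric version is within a factor $2+o(1)$ of optimal.
2. For bounded problems, including the square loss, not knowing $B$ costs only a constant factor. This also gives boosting for online convex optimization at the optimal rate in $N$ without knowing the edge of the weak learner.
3. The first two terms of (1) describe the true worst-case behavior of OGB. Hence OGB is suboptimal whether or not $B$ is known.

Several ingredients are borrowed. The one-step estimate goes back to relaxed greedy approximation (Jones, 1992; Barron et al., 2008). The separation of magnitude from direction is due to Cutkosky and Orabona (2018), and smoothing was used in online boosting by Hazan and Singh (2021). Our rule for bounded problems is a two-dimensional instance of Blackwell approachability (see Abernethy et al., 2011). Our lower bound in $N$ refines the biased-coin construction of Beygelzimer et al. (2015a).

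Section 2 describes the algorithm, and Section 3 bounds its regret. Section 4 gives the lower bounds. Section 5 treats two examples, and Section 6 contains the proofs.

## 2 Online Re-scaled Boosting with Truncation

Let $S$ be a set of maps from $\mathcal X$ to the Euclidean unit ball of $\mathbb R^d$, and put $S_B:=B\cdot\operatorname{conv}(S)$ for $B\ge0$. When $S=-S$, this is the set of combinations of $\ell_1$ norm at most $B$, and these sets exhaust the span. The horizon $T$ is known.

In round $t$, a *base learner* receives $x_t$, outputs a possibly random $h_t$ with $\|h_t\|\le1$, and then receives a vector $c_t$ with $\|c_t\|\le1$.

**Assumption 1.** There is $R\ge0$ such that, for every input sequence and every $f\in S$,
$$
\mathbb E\sum_{t=1}^T\langle c_t,h_t-f(x_t)\rangle\le R
$$
whenever each $c_t$ is a function of $h_1,\dots,h_{t-1}$ and of random variables independent of the learner's seed.

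A *booster* runs $N$ copies with independent seeds and has no other access to $S$. In round $t$ it reads their outputs $h_t^1,\dots,h_t^N$ on $x_t$ and makes an integrable prediction $\hat y_t$. It then sees the loss $\ell_t$ and sends each copy a vector of norm at most one. The sequence $(x_t,\ell_t)$ is arbitrary and fixed in advance. We write
$$
\operatorname{Reg}(f):=\mathbb E\sum_{t=1}^T\ell_t(\hat y_t)-\sum_{t=1}^T\ell_t(f(x_t)).
$$

**Assumption 2.** Each $\ell_t:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and its gradient is $\beta$-Lipschitz, where $0<\beta\le\infty$. The value $\beta=\infty$ imposes no smoothness.

Let $H$ be the Huber function
$$
H(x):=\begin{cases}\beta x^2/2,&|x|\le L/\beta,\\ L|x|-L^2/(2\beta),&|x|>L/\beta,\end{cases}
$$
with $H(x)=L|x|$ when $\beta=\infty$. Set
$$
\alpha_k:=\frac2{k+1},\qquad p_k:=\frac{2k}{N(N+1)},\qquad \kappa:=\frac2{\sqrt{N+1}},\qquad \Omega(w):=H(\kappa w).
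$$
For $\lambda>0$, let $\ell^\lambda(z):=\min_y\{\ell(y)+\|z-y\|^2/(2\lambda)\}$ be the Moreau envelope of $\ell$, and let $\ell^0:=\ell$.

The algorithm has a truncation level $l\in(0,\infty]$ and an output map $\pi$ satisfying $\ell_t(\pi z)\le\ell_t(z)$ for all $t$ and $z$. The identity is always an admissible output map.

> **Algorithm 1 (OReBooT).** In round $t$:
>
> *Step 1 (Truncated line search).* Choose $w_t\in[0,l]$ from the earlier rounds, by one of the rules of Section 3.
>
> *Step 2 (Re-scaling).* Put $y_t^0=0$ and, for $k=1,\dots,N$,
> $$z_t^k=(1-\alpha_k)y_t^{k-1},\qquad y_t^k=z_t^k+\alpha_kw_th_t^k.$$
> Set $y_t=y_t^N$ and predict $\hat y_t=\pi y_t$.
>
> *Step 3 (Feedback).* Put $\lambda_t=\max\{0,\kappa w_t/L-1/\beta\}$ and $g_t^k=\nabla\ell_t^{\lambda_t}(z_t^k)$. Send $g_t^k/L$ to copy $k$, and record
> $$a_t=\sum_kp_k\langle g_t^k,h_t^k\rangle,\qquad \bar g_t=\sum_kp_kg_t^k.$$

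If $\beta=\infty$ and $w_t=0$, every $g_t^k$ is a fixed subgradient of $\ell_t$ at $0$. Moreau envelopes of $\ell_t$ are $L$-Lipschitz, so $\|g_t^k\|$, $\|\bar g_t\|$ and $|a_t|$ are at most $L$.

As in the batch setting, coupling the step to the shrinkage constrains the structure of the ensemble.

**Lemma 1.** *We have $y_t=w_t\sum_kp_kh_t^k$. In particular, the coefficients of the copies have $\ell_1$ norm $w_t\le l$.*

*Proof.* Step 2 gives $k(k+1)y_t^k=(k-1)k\,y_t^{k-1}+2kw_th_t^k$. Sum over $k$ and use $\sum_kp_k=1$. ∎

The online setting also permits a *symmetric version*, in which every copy is trained as if it made the last re-scaled step. It replaces the quantities above by
$$
y_t=\frac{w_t}N\sum_jh_t^j,\qquad z_t^k=y_t-\frac{w_t}Nh_t^k,\qquad p_k=\frac1N,\qquad\kappa=\sqrt{2/N}.
$$
All results below hold for both versions. In both, $\kappa\le\min\{\sqrt2,2/\sqrt N\}$, and $z_t^k$ does not involve $h_t^k$.

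## 3 Regret Analysis of OReBooT

Call a function $\psi$ on $[0,\infty)$ *attainable* if some deterministic rule, choosing $\tilde w_t\in\mathbb R$ from $c_1,\dots,c_{t-1}$, guarantees
$$
\sum_{t=1}^Tc_t(\tilde w_t-B)\le\psi(B)\qquad\text{for all }B\ge0\text{ and }c_1,\dots,c_T\in[-1,1].
$$
This scalar problem is well understood (Streeter and McMahan, 2012; McMahan and Orabona, 2014). For example,
$$
\psi_0(B):=\sqrt T\Big(1+4B+B\sqrt{2\log(1+B)}\Big) \tag{2}
$$
is attainable, as we verify in Section 6.1.

**Rule A.** Run a scalar rule attaining $\psi$, and let $w_t$ be the projection of $\tilde w_t$ onto $[0,l]$. Put $c_t=(a_t+\Omega'(w_t))/(3L)$, where $\Omega'$ is the right derivative. Pass $c_t$ to the scalar rule if $c_t(\tilde w_t-w_t)\ge0$, and pass $0$ otherwise.

This treatment of the constraint follows Cutkosky (2020).

**Theorem 1.** *Under Assumptions 1 and 2, OReBooT with Rule A satisfies*
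$$
\operatorname{Reg}(f)\le T\,\Omega(B)+LBR+3L\psi(B) \tag{3}
$$
*for every $B\le l$ and $f\in S_B$. The choice $l=\infty$ is allowed.*

For the symmetric version, the first term is at most
$$
T\min\Big\{\frac{\beta B^2}N,\ \frac{\sqrt2\,LB}{\sqrt N}\Big\}.
$$
Unlike (1), this contains no parameter to be tuned to $B$, and it covers non-smooth losses.

The logarithm in (2) can be removed when the problem is bounded. Let $\ell^*(g):=\sup_u\{\langle g,u\rangle-\ell(u)\}$.

**Assumption 3.** There is $V>0$ such that $|\ell_t(\pi z)+\ell_t^*(g)|\le V$ for all $t$, all $z$ and all $\|g\|\le L$.

Section 5 verifies this for the square loss and for Lipschitz losses on a bounded decision set. Define
$$
v_t:=\ell_t(\hat y_t)+\ell_t^*(\bar g_t),\qquad w(\theta):=\frac{V\theta}{L(1-\theta)},\qquad G(\theta):=\frac{1-\theta}V\,\Omega(w(\theta)).
$$

**Rule B.** Put $l=V\sqrt T/L$, $\Theta=\{\theta\in[0,1):w(\theta)\le l\}$ and $\theta_1=0$. Use $w_t=w(\theta_t)$, and update
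$$
\theta_{t+1}=\arg\min_{\theta\in\Theta}\Big\{\Big(\frac{v_t}V+\frac{a_t}L\Big)\theta+G(\theta)+\sqrt T(\theta-\theta_t)^2\Big\}.
$$

**Theorem 2.** *Under Assumptions 1–3, OReBooT with Rule B satisfies*
$$
\operatorname{Reg}(f)\le T\,\Omega(B)+LBR+2(V+LB)\sqrt T \tag{4}
$$
*for every $B\ge0$ and $f\in S_B$.*

Neither Rule B nor Rule A with $\psi_0$ needs to know $R$.

## 4 Optimality Analysis

Fix $T,N,R,L$ and $\beta$. A booster has *profile* $\rho$ if $\operatorname{Reg}(f)\le\rho(B)$ for every symmetric $S$, every instance satisfying Assumptions 1 and 2, every $B\ge0$ and every $f\in S_B$. The value $+\infty$ is allowed, so boosters tuned to a single radius are included.

**Theorem 3.** *Let $\sqrt T\le R\le T$, and let $\rho$ be the profile of any booster. Then:*

*(i) $\rho(B)\ge\max\{T\Omega(B)/32,\ LBR\}$ for every $B$.*

*(ii) The function $\rho/L$ is attainable.*

*(iii) If $\beta<\infty$, then for every $B$,*
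$$
\rho(B)\ge\frac{\beta B^2T}{2N}\Big(1+\frac{4\beta^2B^2}{L^2N}\Big)^{-1}.
$$

*Consequently, OReBooT with Rule A, $l=\infty$ and $\psi=\rho/L$ has profile $36\rho$.*

Up to an absolute constant, the achievable profiles are therefore exactly the functions that dominate $T\Omega(B)+LBR+L\psi(B)$ for some attainable $\psi$. The cost of not knowing $B$ is that of the scalar problem, and it does not involve $N$. Part (iii) determines the optimal coefficient of $\beta B^2T/N$ up to the interval $[1/2,1]$. We do not close this factor of two.

If the base regret bound holds for arbitrary feedback, one copy suffices. Predict $\pi(w_th_t)$ and use a subgradient of $\ell_t$ at $w_th_t$ as feedback. Lemma 2 below then holds with $\Omega=0$ by the Fenchel equality, and so do Theorems 1 and 2. The proofs of $\rho(B)\ge LBR$ and of (ii) use deterministic learners. Thus the characterization also holds in this model, with $\Omega$ deleted.

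We now turn to OGB. For $\eta\in[1/N,1]$, it puts $y_t^0=0$, computes
$$
y_t^k=\Pi\big((1-\sigma_t^k\eta)y_t^{k-1}+\eta h_t^k\big),
$$
and predicts $y_t^N$. Here $\Pi$ projects onto a centered ball of radius at least one. Copy $k$ receives $\nabla\ell_t(y_t^{k-1})/L_0$, where $L_0$ is the Lipschitz constant on that ball. The shrinkage $\sigma_t^k$ starts at $0$. It is updated by adding a positive multiple of $\langle\nabla\ell_t(y_t^{k-1}),y_t^{k-1}\rangle$ and clipping to $[0,1]$.

**Theorem 4.** *Let $\eta\in[1/N,1]$ and $B\ge7$. There are a square-loss problem in $\mathbb R^3$ with labels of norm one, a symmetric class $S$, a deterministic base learner with regret at most $4+\sqrt T$, and $f\in S_B$, for which OGB has*
$$
\operatorname{Reg}(f)\ge\frac{T-1}{64}\max\Big\{e^{-12\eta N/B},\ \min\{1,\eta B\}\Big\}. \tag{5}
$$
*For $T\ge2$ and an absolute constant $c>0$, this has two consequences.*

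*(i) If $B^2\le N$, the right side is at least $c\,(B^2T/N)\log(N/B^2)$ for every $\eta$.*

*(ii) For every $\eta$, it is at least $cN^{1/3}\cdot B^2T/N$ for $B=7$ or for $B=7N^{1/3}$.*

On the same instances, OReBooT has regret at most $2B^2T/N+O(B\sqrt T)$ by Corollary 1 below. The gap between (1) and the optimal rate therefore comes from OGB itself, and no sharper analysis can remove it.

## 5 Examples

**Example I (Square loss).** Let $\ell_t(z)=\frac12\|z-y_t^*\|^2$ with $\|y_t^*\|\le1$.

**Corollary 1.** *Under Assumption 1, a single booster satisfies*
$$
\operatorname{Reg}(f)\le\min\Big\{2T,\ \frac{2B^2T}N+2BR+(12+4B)\sqrt T\Big\}
$$
*for all $B$ and $f\in S_B$. If $R\ge\sqrt T$, then for each $B>0$ every booster, even one that knows $B$, has worst-case regret at least*
$$
\frac16\min\Big\{T,\ \frac{B^2T}N+BR\Big\}.
$$

For $B\ge1$ and $R\ge\sqrt T$, the two bounds differ by an absolute constant.

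**Example II (Unknown edge).** Let $K$ be a compact convex subset of the unit ball. Let $\mathcal F$ be a class of $K$-valued maps, and let the losses be convex and $L$-Lipschitz on $K$. Call a learner *$\gamma$-weak*, for $0<\gamma\le1$, if it satisfies Assumption 1 with $S=\gamma\mathcal F$. This is the notion of Hazan and Singh (2021), with the reference point placed at the origin. Their booster takes $\gamma$ as an input, as does that of Brukhim et al. (2020). Since $\operatorname{conv}(\mathcal F)=S_{1/\gamma}$, ours does not need it.

**Corollary 2.** *There is a booster, independent of $\gamma$ and predicting in $K$, such that*
$$
\operatorname{Reg}(f)\le\frac L\gamma\Big(\frac{2T}{\sqrt N}+R+8\sqrt T\Big)
$$
*for every $\gamma$-weak learner and every $f\in\operatorname{conv}(\mathcal F)$. If $K=[-1,1]$, $R\ge\sqrt T$ and $N\ge\gamma^{-2}$, every booster has worst-case regret at least $LT/(4\gamma\sqrt N)$.*

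## 6 Proofs

### 6.1 Proof of Theorem 1

We begin with a deterministic estimate for one round.

**Lemma 2.** *In both versions of the algorithm,*
$$
\ell_t(y_t)+\ell_t^*(\bar g_t)\le w_ta_t+\Omega(w_t).
$$
*In particular, $v_t\le w_ta_t+\Omega(w_t)$.*

*Proof.* We omit the index $t$. If $w=0$, the claim is the Fenchel equality at $0$. Otherwise put $\phi=\ell^\lambda$ and $b=(\lambda+1/\beta)^{-1}<\infty$. The conjugate $\phi^*=\ell^*+\lambda\|\cdot\|^2/2$ is $1/b$-strongly convex, so $\nabla\phi$ is $b$-Lipschitz. Since $\ell$ is $L$-Lipschitz,
$$
\phi\le\ell\le\phi+\lambda L^2/2. \tag{6}
$$
Fix $u\in\mathbb R^d$ and put $D_k=\langle g^k,wh^k-u\rangle$. For any $\alpha>0$, smoothness followed by convexity gives
$$
\begin{aligned}
\phi(z^k+\alpha wh^k)&\le\phi(z^k)+\alpha\langle g^k,u\rangle+\alpha D_k+b\alpha^2w^2/2\\
&\le\phi(z^k+\alpha u)+\alpha D_k+b\alpha^2w^2/2.
\end{aligned} \tag{7}
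$$
We claim that
$$
\phi(y)-\phi(u)\le\sum_kp_kD_k+b\kappa^2w^2/2. \tag{8}
$$

For Algorithm 1, put $\Delta_k=\phi(y^k)-\phi(u)$. Since $z^k+\alpha_ku=(1-\alpha_k)y^{k-1}+\alpha_ku$, inequality (7) yields
$$
\Delta_k\le(1-\alpha_k)\Delta_{k-1}+\alpha_kD_k+b\alpha_k^2w^2/2.
$$
Multiplying by $k(k+1)$, we get
$$
k(k+1)\Delta_k\le(k-1)k\Delta_{k-1}+2kD_k+2bw^2.
$$
Summing and dividing by $N(N+1)$ proves (8).

For the symmetric version, use (7) with $\alpha=1/N$. Its left side is $\phi(y)$ for every $k$. The points $z^k+u/N$ have mean $(1-1/N)y+u/N$ and mean squared deviation at most $w^2/N^2$. Smoothness at their mean and convexity give
$$
\frac1N\sum_k\phi(z^k+u/N)\le\Big(1-\frac1N\Big)\phi(y)+\frac{\phi(u)}N+\frac{bw^2}{2N^2}.
$$
Averaging (7) over $k$ and rearranging gives (8), with last term $bw^2/N$.

The choice of $\lambda$ makes $b\kappa^2w^2/2+\lambda L^2/2=\Omega(w)$. Hence (6) and (8) imply
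$$
\ell(y)+\langle\bar g,u\rangle-\ell(u)\le wa+\Omega(w).
$$
Take the supremum over $u$. The last assertion follows from $\ell(\pi y)\le\ell(y)$. ∎

The next lemma separates the line search from the base learners.

**Lemma 3.** *If each $w_t$ is determined by the earlier rounds, then for $f\in S_B$,*
$$
\operatorname{Reg}(f)\le\mathbb E\sum_t(v_t-Ba_t)+LBR.
$$

*Proof.* Write $f=Bf_0$ with $f_0\in\operatorname{conv}(S)$. By the definition of $\ell_t^*$,
$$
\begin{aligned}
\ell_t(\hat y_t)-\ell_t(f(x_t))&\le v_t-\langle\bar g_t,f(x_t)\rangle\\
&=v_t-Ba_t+B\sum_kp_k\langle g_t^k,h_t^k-f_0(x_t)\rangle.
\end{aligned}
$$
The vector $g_t^k$ is a function of $h_1^k,\dots,h_{t-1}^k$ and of the seeds of the other copies. Assumption 1 therefore applies to copy $k$, and it extends to $f_0$ by linearity. Sum over $t$ and take expectations. ∎

**Proof of Theorem 1.** We have $|c_t|\le(1+\kappa)/3\le1$. Let $\tilde c_t$ be the number passed to the scalar rule. For $B\in[0,l]$,
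$$
c_t(w_t-B)\le\tilde c_t(\tilde w_t-B).
$$
This is immediate when $c_t(\tilde w_t-w_t)\ge0$. Otherwise the right side is zero, and the left side is nonpositive because $(\tilde w_t-w_t)(w_t-B)\ge0$.

Lemma 2 and the convexity of $\Omega$ now give
$$
\sum_t(v_t-Ba_t)-T\Omega(B)\le\sum_t\big(a_t+\Omega'(w_t)\big)(w_t-B)\le3L\psi(B).
$$
Lemma 3 completes the proof. ∎

*Verification of (2).* We use a standard potential argument. Put $U_t=-\sum_{i\le t}c_i$ and
$$
\Phi_t(U)=\sqrt T\sum_{j\ge1}2^{-j}e^{jU/\sqrt T-j^2t/(2T)},\qquad
\tilde w_t=\frac{\Phi_t(U_{t-1}+1)-\Phi_t(U_{t-1}-1)}2.
$$
Convexity and $\cosh x\le e^{x^2/2}$ give $\Phi_t(U_t)\le\Phi_{t-1}(U_{t-1})-c_t\tilde w_t$. With $s=U_T/\sqrt T$, the regret is therefore at most $\sqrt T(1+Bs)-\Phi_T(U_T)$.

This is at most $\psi_0(B)$ if $s\le4+\sqrt{2\log(1+B)}$. For larger $s$, the term $j=\lfloor s\rfloor$ gives
$$
\Phi_T(U_T)\ge\sqrt T\,e^{(s-2)^2/2+s-5/2}\ge\sqrt T\,Bs,
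$$
so the regret is at most $\sqrt T$.

### 6.2 Proof of Theorem 2

Assumption 3 with $g=0$ bounds the regret of each round by $V$. This proves (4) for $B>l$.

Let $B\le l$, and choose $\theta\in\Theta$ with $w(\theta)=B$. Put $q_t=v_t/V+a_t/L\in[-2,2]$. Since $V+Lw(\vartheta)=V/(1-\vartheta)$, every $\vartheta\in\Theta$ satisfies
$$
F_t(\vartheta):=\frac{v_t-w(\vartheta)a_t-\Omega(w(\vartheta))}{V+Lw(\vartheta)}=\frac{v_t}V-q_t\vartheta-G(\vartheta).
$$
Lemma 2 gives $F_t(\theta_t)\le0$.

The function $G$ is convex, being a perspective of $\Omega$ restricted to a line. The objective defining $\theta_{t+1}$ is thus $2\sqrt T$-strongly convex, and
$$
q_t(\theta_{t+1}-\theta)+G(\theta_{t+1})-G(\theta)\le\sqrt T\big[(\theta-\theta_t)^2-(\theta-\theta_{t+1})^2-(\theta_{t+1}-\theta_t)^2\big].
$$
Add the inequality $q_t(\theta_t-\theta_{t+1})\le1/\sqrt T+\sqrt T(\theta_{t+1}-\theta_t)^2$ and sum over $t$. Since $G(\theta_1)=0\le G(\theta_{T+1})$ and $\theta\le1$, we obtain
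$$
\sum_tF_t(\theta)\le\sum_t\big(F_t(\theta)-F_t(\theta_t)\big)\le2\sqrt T.
$$
Multiplying by $V+LB$ gives
$$
\sum_t(v_t-Ba_t)\le T\Omega(B)+2(V+LB)\sqrt T.
$$
Lemma 3 now yields (4). ∎

### 6.3 Proof of Theorem 3

We work in dimension one, which embeds in every dimension. Let $x_t=t$, and let $s_1,\dots,s_T$ be independent uniform signs. Put $f_\varepsilon(t)=\varepsilon s_t$ and $S=\{\pm f_\varepsilon\}$. A lower bound on the regret averaged over the signs holds for some fixed choice of signs.

The *coin learner* maintains $\xi_t\in[-1,1]$ by projected gradient descent on the losses $\xi\mapsto c_t\xi f_\varepsilon(x_t)$. It starts at $0$ and uses the step size $1/\sqrt T$. Its output is a fresh random sign with mean $\xi_tf_\varepsilon(x_t)$. The standard bound of Zinkevich (2003) shows that it satisfies Assumption 1 with regret $\sqrt T$.

**Lemma 4.** *Let $0<\varepsilon<1$, and run any booster with the coin learner. Let $m_t$ be the conditional mean of $s_t$ given the earlier rounds, the booster's seed and $h_t^1,\dots,h_t^N$. Then $\mathbb Em_t^2\le N\varepsilon^2$.*

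*Proof.* Condition on the earlier rounds, including their signs, and on the booster's seed. Then $s_t$ is uniform. Given $s_t$, the outputs are independent signs with means $\varepsilon_ks_t$, where the numbers $\varepsilon_k\in[-\varepsilon,\varepsilon]$ are fixed.

Reveal the outputs one at a time. If the current posterior mean is $m$, the $k$th output equals $h\in\{\pm1\}$ with probability $(1+m\varepsilon_kh)/2$. The posterior mean then changes by $\varepsilon_kh(1-m^2)/(1+m\varepsilon_kh)$. This martingale increment has conditional second moment
$$
\frac{\varepsilon_k^2(1-m^2)^2}{1-m^2\varepsilon_k^2}\le\varepsilon^2.
$$
Summing over $k$ proves the lemma. ∎

**Proof of Theorem 3.** *Part (i).* Use the coin learner, the losses $\ell_t(y)=H(y-Ys_t)$ and the comparator $Bf_\varepsilon$. Take $\varepsilon=1/(2\sqrt N)$ and $Y=B\varepsilon$, so that the comparator has zero loss. The conditional expected loss of any prediction $y$ is
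$$
\frac{1+m_t}2H(y-Y)+\frac{1-m_t}2H(y+Y)\ge(1-|m_t|)H(Y),
$$
because $H$ is nonnegative, even and convex. Lemma 4 gives $\mathbb E|m_t|\le1/2$. Since $H(4x)\le16H(x)$ and $\kappa\le2/\sqrt N$,
$$
\rho(B)\ge\frac T2H\Big(\frac B{2\sqrt N}\Big)\ge\frac{T\Omega(B)}{32}. \tag{9}
$$

Next take $\varepsilon=R/T$, and let the base learner always output $0$. Its regret is at most $R$. For $\ell_t(y)=-Ls_ty$, the booster has expected loss zero, since its prediction is independent of $s_t$. The comparator $Bf_\varepsilon$ has total loss $-LBR$. Hence $\rho(B)\ge LBR$.

*Part (ii).* Let $S$ consist of the constants $\pm1$, and let the base learner be projected gradient descent on $[-1,1]$. Run the booster on $\ell_t(y)=Lc_ty$. The number $\tilde w_t=\mathbb E\hat y_t$ is a deterministic function of $c_1,\dots,c_{t-1}$. The constant $B$ belongs to $S_B$, so $L\sum_tc_t(\tilde w_t-B)\le\rho(B)$.

*Part (iii).* Return to the coin learner and the Huber losses, now with $Y=L/(2\beta)$. Clipping a prediction to $[-Y,Y]$ cannot increase its loss, and on this interval the loss is quadratic. The booster's conditional expected loss is therefore at least $\beta Y^2(1-m_t^2)/2$. The comparator's loss is at most $\beta(Y-B\varepsilon)^2/2$. By Lemma 4, the regret per round is at least
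$$
\frac\beta2\big(2YB\varepsilon-(B^2+Y^2N)\varepsilon^2\big).
$$
For $B>0$, the choice $\varepsilon=YB/(B^2+Y^2N)\le1/2$ turns this into
$$
\frac\beta2\cdot\frac{Y^2B^2}{B^2+Y^2N}, \tag{10}
$$
which proves (iii). The case $B=0$ follows from (i).

Finally, by (i) and (ii), the right side of (3) with $\psi=\rho/L$ is at most $(32+1+3)\rho(B)$. ∎

The bound (10) essentially survives if the base learner must output members of $S$. As in Beygelzimer et al. (2015a), let $S=\{\pm f_1,\dots,\pm f_J\}$, where the $f_j(t)$ are conditionally independent signs with mean $\varepsilon s_t$. Use Hedge with sampling, whose regret is at most $\sqrt{2T\log(2J)}$. Each round reveals at most $N$ of the signs, so Lemma 4 is unchanged. With the comparator $(B/J)\sum_jf_j$, the bound (10) decreases by at most $\beta B^2/(2J)$.

### 6.4 Proof of Theorem 4

Fix a unit vector $e\in\mathbb R^3$. We first construct a path of residuals that makes as little progress as the regret guarantee permits.

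**Lemma 5.** *Let $0<\eta\le1$ and $B\ge7$. There are $r_0=e,r_1,\dots,r_N\in\mathbb R^3$ such that $\|r_k\|^2\le\langle r_k,e\rangle$ for all $k$,*
$$
\|r_{k-1}-r_k\|\le\eta,\qquad\langle r_{k-1},r_{k-1}-r_k\rangle\ge\frac\eta B\langle r_{k-1},e\rangle\qquad(1\le k\le N), \tag{11}
$$
*and*
$$
\tfrac12\|r_N\|^2\ge\tfrac1{64}\max\big\{e^{-12\eta N/B},\min\{1,\eta B\}\big\}.
$$

*Proof.* Each residual has the form $r=\tau^2e+\tau(1-\tau)n$, where $0<\tau\le1$ and $n$ is a unit vector orthogonal to $e$. Thus
$$
\tau^2/2\le\|r\|^2\le\tau^2=\langle r,e\rangle.
$$
Put $\delta=3\eta/B\le3/7$ and $\tau_*=\min\{1/2,\sqrt{\eta B/2}\}$, and start from $\tau=1$. We define the next residual $r'$ in two cases.

If $\tau>\tau_*$, keep $n$ and replace $\tau$ by $(1-\delta)\tau$. With $\mu=2-\delta\in[1,2]$,
$$
r-r'=\delta\tau\big(\mu\tau e+(1-\mu\tau)n\big).
$$
Its norm is at most $\sqrt5\,\delta\le\eta$. Moreover,
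$$
\langle r,r-r'\rangle=\delta\tau^2\big(2\mu\tau^2-(1+\mu)\tau+1\big)
\ge\delta\tau^2\Big(1-\frac{(1+\mu)^2}{8\mu}\Big)\ge\frac7{16}\delta\tau^2\ge\frac{\eta\tau^2}B.
$$

If $\tau\le\tau_*$, keep $\tau$ and rotate $n$ so that $\|r-r'\|=\min\{\eta,\tau\}$. This is possible because the circle has diameter $2\tau(1-\tau)\ge\tau$. Since $\|r'\|=\|r\|$,
$$
\langle r,r-r'\rangle=\tfrac12\min\{\eta^2,\tau^2\}\ge\eta\tau^2/B,
$$
where we used $\tau^2\le\eta B/2$ and $\eta/B\le1/2$.

So (11) holds in both cases. The final value of $\tau$ is at least $(1-\delta)^N\ge e^{-6\eta N/B}$. It is also at least $(1-\delta)\tau_*\ge\tau_*/2$. The last claim follows from $\|r_N\|^2/2\ge\tau^2/4$. ∎

**Proof of Theorem 4.** Let $\ell_t(y)=\frac12\|y-e\|^2$ for all $t$, and let $S$ consist of the constants $0$ and $\pm e/B$. The constant $e$ belongs to $S_B$ and has zero loss.

The base learner outputs $e/N$ in round one. Suppose that it then receives
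$$
-\big(1-(k-1)\eta/N\big)e/L_0\qquad\text{for some }k\in\{1,\dots,N\}. \tag{12}
$$
These $N$ vectors are distinct, so $k$ is determined. From round two on, the learner outputs $(r_{k-1}-r_k)/\eta$ for as long as it receives $-r_{k-1}/L_0$. After any other feedback, in round one or later, it switches permanently to projected gradient descent on $\operatorname{conv}(S)$.

By (11), all its outputs have norm at most one. By (11) and $\langle r_{k-1},e\rangle\ge0$, its regret against every member of $S$ is nonpositive in each round $t\ge2$ with the expected feedback. Round one and the first unexpected round cost at most $2$ each. Its total regret is therefore at most $4+\sqrt T$ on every sequence.

Now run OGB. In round one, $y_1^k=k\eta e/N$, so copy $k$ receives (12). Also $\langle y_1^k-e,y_1^k\rangle\le0$, so every shrinkage parameter remains zero.

We continue by induction on $t\ge2$. The inequality $\|r_k\|^2\le\langle r_k,e\rangle$ implies
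$$
\|e-r_k\|\le1,\qquad\langle-r_k,e-r_k\rangle\le0.
$$
The first inequality makes the projection inactive, so $y_t^k=e-r_k$ and every copy receives its expected feedback. The second keeps the shrinkage at zero. OGB thus pays $\|r_N\|^2/2$ in every round $t\ge2$, and Lemma 5 gives (5).

For (i), put $Q=N/B^2\ge1$ and $x=\eta N/B$. The maximum in (5) equals $\max\{e^{-12x},\min\{1,x/Q\}\}$. If $x\ge(\log Q)/24$, it is at least $(\log Q)/(24Q)$. Otherwise it is at least $Q^{-1/2}\ge(\log Q)/Q$.

For (ii), take $B=7$ if $\eta\ge N^{-2/3}$. The maximum is then at least $N^{-2/3}$, while $B^2/N=49/N$. If $\eta<N^{-2/3}$, take $B=7N^{1/3}$. The maximum is then at least $e^{-12/7}$, while $B^2/N=49N^{-1/3}$. ∎

### 6.5 Proofs of the corollaries

**Proof of Corollary 1.** Run Rule B on $\tilde\ell_t(z)=H(\|z-y_t^*\|)$ with $L=2$ and $\beta=1$. Let $\pi$ be the projection onto the unit ball. Then
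$$
\ell_t(\pi z)=\tilde\ell_t(\pi z)\le\tilde\ell_t(z)\le\ell_t(z),
$$
so the true regret is at most the regret for $\tilde\ell_t$. We have $\tilde\ell_t(\pi z)\in[0,2]$, and for $\|g\|\le2$,
$$
\tilde\ell_t^*(g)=\langle g,y_t^*\rangle+\|g\|^2/2\in[-1/2,4].
$$
Theorem 2 applies with $V=6$. Since each round costs at most $2$, the upper bound follows.

The argument for (10) applies to the square loss with $Y=\beta=1$. It gives regret at least $\frac14\min\{T,B^2T/N\}$. Next take the learner that always outputs zero, the labels $s_t$, and $\varepsilon=\min\{R/T,1/B\}$. We may assume $R\le T$, since that learner has regret at most $T$ for every class. If $R>T$ and $B\ge1$, the same choice of $\varepsilon$ is still admissible. The regret is at least
$$
\frac T2\big(1-(1-B\varepsilon)^2\big)\ge\frac12\min\{T,BR\}.
$$
Combine the two bounds using $\max\{a/4,b/2\}\ge(a+b)/6$. (In the vacuous range $R>T$ with $B<1$, the lower bound is to be read with $R$ replaced by $T$.) ∎

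**Proof of Corollary 2.** Let $\pi$ be the projection onto $K$, and put
$$
\tilde\ell_t(z)=\min_{y\in K}\{\ell_t(y)+L\|z-y\|\}.
$$
This function is convex and $L$-Lipschitz, and it equals $\ell_t$ on $K$. Since $\|\pi z-y\|\le\|z-y\|$ for $y\in K$, we have $\tilde\ell_t(\pi z)\le\tilde\ell_t(z)$. For $\|g\|\le L$,
$$
\tilde\ell_t(\pi z)+\tilde\ell_t^*(g)=\max_{y\in K}\{\langle g,y\rangle+\ell_t(\pi z)-\ell_t(y)\}\in[-L,3L].
$$
Theorem 2 with $V=3L$, $\beta=\infty$, $S=\gamma\mathcal F$ and $B=1/\gamma$ gives the upper bound.

For the lower bound, use the instance behind the first inequality of (9) with $\beta=\infty$ and $B=1/\gamma$. The class $\mathcal F=\{\pm f_\varepsilon/\gamma\}$ takes values in $[-1,1]$ because $\varepsilon=1/(2\sqrt N)\le\gamma$. ∎
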